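# Variable Selection with Penalized GEE: One Learned Working Covariance Can Match Subexponentially Many Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

The oracle property of SCAD-penalized generalized estimating equations (GEE) compares the estimator with an oracle that uses the same, possibly wrong, working covariance. We prove an oracle property against a whole list of working covariances, all of which may be wrong. From $M$ candidates and $n$ subjects, with $\log M=o(n)$, we learn a single working covariance. The resulting estimator selects the correct model and is asymptotically normal. For all contrasts at once, it is asymptotically at least as precise as the oracle GEE based on any candidate or any mixture of the candidates' inverses. The condition $\log M=o(n)$ cannot be weakened for any estimator.

We assume i.i.d. clusters of bounded size, a smooth link, well-conditioned sub-Gaussian covariates, sub-Gaussian errors, and covariances with eigenvalues in a known interval. With $s$ of $d$ predictors active, we require $s\log(nd)=o(n)$, signals above a constant multiple of $\{\log(nd)/n\}^{1/2}$, and $s^2=o(n)$ if the link is nonlinear.

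## 1 Introduction

In the GEE method of Liang and Zeger (1986), the analyst models the mean of a cluster of responses and guesses their covariance. A wrong guess preserves consistency but costs precision. Dziak and Li (2006, Theorems 3.1 and 3.2) combined GEE with the SCAD penalty of Fan and Li (2001). For a fixed number of predictors, they obtained a solution that is $\sqrt n$-consistent, sparse and asymptotically normal. They remarked that a poor working correlation should leave excess variance in the limit. They also left open how the oracle property is affected when the covariance is estimated.

This paper addresses both points without assuming that the true covariance can be estimated consistently. We construct a working covariance that behaves like the true one in a prescribed list of moment identities. Under the conditions summarized in the abstract, this is enough to make one penalized GEE as efficient as every competitor on the list, in the positive semidefinite order. Section 2 reviews earlier work, and Section 3 gives the method, the results and the proofs.

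## 2 Penalized GEE and the Working Covariance

### 2.1 The Penalized Equations

Let $(X_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,y)$, whose law may depend on $n$. Subject $i$ has $J_i\le J$ responses and a $J_i\times d$ design matrix, where $J$ is fixed. With the inverse link $g$ applied coordinatewise, assume
$$y=g(X\beta_0)+e,\qquad E(e\mid X)=0,\qquad \operatorname{Cov}(e\mid X)=\Sigma(X).$$
The function $\Sigma$ may involve all $d$ predictors.

A prespecified set $\mathcal U$ of coefficients, possibly empty, is left unpenalized. Put $\mathcal A=\mathcal U\cup\{j:\beta_{0j}\ne0\}$ and $s=|\mathcal A|\ge1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order. Vectors in $\mathbb R^{\mathcal A}$ are padded with zeros when necessary.

Fix a known constant $\kappa\ge2$. Let $\mathcal V$ be the set of symmetric matrices, of the size of the cluster, with eigenvalues in $[1/\kappa,\kappa]$. A *weight* is a measurable function $W(X)\in\mathcal V$, and its inverse is a working covariance. Define
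$$U(\beta)=\frac1n\sum_i X_i^T\operatorname{diag}\{g'(X_i\beta)\}\,W(X_i)\{y_i-g(X_i\beta)\}.\tag{1}$$
The SCAD derivative is $p_j'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ for $j\notin\mathcal U$, with $a>2$ fixed. For $j\in\mathcal U$ set $p_j'=0$. The penalized equations are
$$U_j(\beta)=p_j'(|\beta_j|)\operatorname{sgn}\beta_j\quad(\beta_j\ne0),\qquad |U_j(\beta)|\le p_j'(0)\quad(\beta_j=0).\tag{2}$$

Let $D(\beta)=\operatorname{diag}\{g'(X\beta)\}X_{\mathcal A}$ and $D=D(\beta_0)$. The sandwich covariance of an oracle who knows $\mathcal A$ is
$$\Phi(W)=H(W)^{-1}\Omega(W)H(W)^{-1},\qquad H(W)=E(D^TWD),\quad \Omega(W)=E(D^TW\Sigma WD).$$
For a random weight, these expectations are over a new subject. We always have $\Phi(W)\succeq\Phi(\Sigma^{-1})$, which is the efficiency bound of Chamberlain (1987).

### 2.2 Oracle Results in Growing Dimension

Wang, Zhou and Qu (2012) extended the oracle property to diverging $d$ with $s^3=o(n)$. Gauss and Nagler (2026) treat general penalized estimating equations, including dependent data. In both papers the limiting variance is that of the equations the analyst has chosen.

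The closest work is Zhou and Zhang (2026), who carry the adaptive weighting of Robinson (1987) over to penalized equations. They attain the efficiency bound when $s^3=o(n)$, the penalized signals are of larger order than $(s+\sqrt{\log d})\log n/\sqrt n$, and $\Sigma(\cdot)$ is estimated uniformly consistently. If the covariance estimate has a wrong limit, their test keeps its level but has no efficiency guarantee.

### 2.3 Choosing or Combining Wrong Covariances

Young and Shah (2024) and Chaudhuri and Renault (2023) minimize the variance of a chosen scalar target over a parametric family of weights. Quadratic inference functions (Qu, Lindsay and Li, 2000; Fang, Ning and Li, 2020) and hybrid GEE (Leung, Wang and Zhu, 2009) instead pool the equations of a fixed number of structures.

Choosing or averaging candidates cannot serve all targets at once. For example, take a linear model with $J=1$ in which $(x_1,x_2)$ equals $(\sqrt2,0)$ or $(0,\sqrt2)$ with equal probability. Let $z$ be an independent random sign, and let the error variance be $1+z/2$ in the first case and $1-z/2$ in the second.

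The working variance $1+z/2$ gives $\Phi_{11}=3/4$, and $1-z/2$ gives $\Phi_{22}=3/4$. A weight that matches both must therefore have $\operatorname{tr}\Phi\le3/2$. But every weight $w(z)$, including every mixture of the two, has $\operatorname{tr}\Phi=2Ew^2/(Ew)^2\ge2$.

## 3 Variable Selection with a Learned Working Covariance

### 3.1 Candidates and Their Combinations

A *candidate* is a prespecified rule which, given the set $\mathcal A$, supplies an instrument matrix $Z_m(X,\beta)$ with $s$ columns, $m=1,\dots,M$. The main example is $Z_m=W_m(X)D(\beta)$ for a weight $W_m$. Write $Z_m=Z_m(X,\beta_0)$.

Let $Z(X)$ be an instrument matrix with any number of columns and with $E(Z^TZ)$ nonsingular. The information in the moment conditions $E(Z^Te)=0$ is
$$\mathcal I(Z)=E(D^TZ)\{E(Z^T\Sigma Z)\}^{-1}E(Z^TD).$$
Its inverse is the classical asymptotic covariance of the optimal generalized method of moments (GMM) estimator with $\mathcal A$ known. In particular, $\mathcal I(WD)^{-1}=\Phi(W)$.

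For $L\ge1$, let $\mathcal Z(L)$ consist of the matrices $Z$ as above that can be written, with constant matrices $B_m$, as
$$Z=\sum_{m=1}^M Z_mB_m,\qquad\text{where}\quad \sum_m|B_mv|\le L\,(E|Zv|^2)^{1/2}\ \text{ for all }v.\tag{3}$$
Under our regularity conditions this class contains the following competitors.

- If $Z_m=W_mD$, then $\mathcal Z(\kappa^{5/2})$ contains $WD$ for every convex combination $W$ of the $W_m$. The reason is that $E|WDv|^2\ge\kappa^{-5}|v|^2$.
- If $Z=(Z_{m_1},\dots,Z_{m_q})$ pools $q$ candidates and $E(Z^TZ)\succeq\kappa^{-1}I$, then $Z\in\mathcal Z(\sqrt{\kappa q})$. This covers well-conditioned quadratic inference functions and hybrid GEE.

### 3.2 The Algorithm

The true precision $W=\Sigma^{-1}$ satisfies
$$E\{Z_m^T(\Sigma W-I)D\}=0\quad(m=1,\dots,M),\qquad \Omega(W)\preceq H(W).\tag{4}$$
These relations are a one-sided form of the classical criterion for optimal estimating functions (Heyde, 1997). We seek a weight that satisfies them approximately. It need not be close to $\Sigma^{-1}$.

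**Step 1 (Selection).** Let $Q$ be the convex working-independence loss, with $-\nabla Q(\beta)=n^{-1}\sum_iX_i^T\{y_i-g(X_i\beta)\}$. Put $\tau=1/(16\kappa^2)$. Starting from $\beta^{(0)}=0$, perform $\lceil\log_2n\rceil+1$ iterations of
$$\beta^{(k+1)}\in\arg\min_\beta\Big\{Q(\beta)+\tau\sum_jp_j'(|\beta_j^{(k)}|)\,|\beta_j|\Big\}.\tag{5}$$
Call the result $\check\beta$, and let $\hat{\mathcal A}$ be the union of its support and $\mathcal U$. The remaining steps use $\hat{\mathcal A}$ in place of $\mathcal A$.

**Step 2 (Pilot).** Choose a training size $T<n/2$. Let $\tilde\beta$ minimize the working-independence loss of subjects $1,\dots,T$ over the selected coordinates.

**Step 3 (Learning the weight).** Put
$$p=2s,\qquad\Lambda=p\log p+\log\{(M+1)n\},\qquad\varepsilon=(\Lambda/T)^{1/2},\qquad\eta=\varepsilon/p.$$
Set $Z_0=0$. For $m=0,\dots,M$, let $F_m=F_m(X)$ be block diagonal with blocks $D(\tilde\beta)$ and $Z_m(X,\tilde\beta)$. Define the symmetric $p\times p$ matrices
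$$\Gamma_0(X;W,S)=F_0^T\begin{pmatrix}WSW-W&0\\0&0\end{pmatrix}F_0,\qquad
\Gamma_m(X;W,S)=F_m^T\begin{pmatrix}0&WS-I\\SW-I&0\end{pmatrix}F_m\quad(m\ge1).$$
Start with $A_{m,0}=0$. At stage $t=1,\dots,T$, put
$$\rho_m=\frac{\exp(\eta A_{m,t-1})}{\operatorname{tr}\exp(\eta A_{m,t-1})},\qquad \pi_m\propto\{\operatorname{tr}\exp(\eta A_{m,t-1})\}^p,\qquad\sum_{m=0}^M\pi_m=1,$$
and define a weight by
$$W_t(X)=\arg\min_{W\in\mathcal V}\ \max_{S\in\mathcal V}\ \sum_{m=0}^M\pi_m\operatorname{tr}\{\rho_m\Gamma_m(X;W,S)\}.\tag{6}$$
Ties are broken by least Frobenius norm.

Next let $(X,y)$ be subject $T+t$, and put $r=y-g(X\tilde\beta)$ and $b=\kappa^2(1+|r|^2)$. Update $A_{m,t}=A_{m,t-1}+G_{m,t}$, where
$$G_{m,t}=\chi_m\,\Gamma_m(X;W_t(X),rr^T),\qquad\chi_m=1\{8\kappa^5\varepsilon b\le1,\ \ \eta b\|F_m\|^2\le1\}.$$
The learned weight is $\hat W=T^{-1}\sum_tW_t$.

**Step 4 (Estimation).** Use only the last $n-2T$ subjects. Let $U$ be the average (1) with weight $\hat W$, and let $H_n(\beta)$ be the average of $D_i(\beta)^T\hat W(X_i)D_i(\beta)$. Starting from $\check\beta$, iterate
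$$\beta_{\mathcal A}\leftarrow\beta_{\mathcal A}+H_n(\check\beta)^{-1}U_{\mathcal A}(\beta).$$
The limit is $\hat\beta$. Put $\hat H=H_n(\hat\beta)$, and let $\hat\Phi$ be the usual empirical sandwich at $\hat\beta$.

Learning and evaluating $\hat W$ takes $O(nT)$ convex programs in matrices of size at most $J$, together with a number of matrix operations polynomial in $n$ and $M$.

Several ingredients are borrowed. Step 1 is the local linear approximation of Zou and Li (2008), and its analysis follows Zhang (2013) and Fan, Liu, Sun and Zhang (2018). The minimax move (6) is in the style of Blackwell (1956) and Lee, Noarov, Pai and Roth (2022). Hu, Tian and Yang (2026) combine several online learners in a similar way. The matrix weights are those of Tsuda, Rätsch and Warmuth (2005). In prediction, orthogonality conditions like (4) underlie multicalibration and omniprediction (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Our contribution is to construct a working covariance by these means and to derive its efficiency properties.

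### 3.3 Asymptotic Properties

The regularity conditions RC 3.1–3.5 are listed with the proofs in Section 3.6. They require a smooth link, a well-conditioned sub-Gaussian design, $\Sigma(X)\in\mathcal V$, sub-Gaussian candidates that are Lipschitz in $\beta$, and light-tailed errors. They impose no smoothness or sparsity on $\Sigma(\cdot)$. Constants $C$ and $C_0$ depend only on $\kappa$ and $J$.

**Theorem 3.1** *(Dominance) Assume RC 3.1–3.4. Run Step 3 with the set $\mathcal A$ and a nonrandom pilot supported on $\mathcal A$, with $|\tilde\beta-\beta_0|\le1$. Put $\varepsilon_*=\varepsilon+|\tilde\beta-\beta_0|$. With probability at least $1-3/n$,*
$$\Phi(\hat W)\preceq(1+C\varepsilon_*)H(\hat W)^{-1}\qquad\text{and}\qquad\mathcal I(Z)\preceq(1+CL\varepsilon_*)^2H(\hat W)$$
*for all $L\ge1$ and all $Z\in\mathcal Z(L)$.*

The terms $s\log s$ and $\log M$ enter $\varepsilon^2$ through their sum, although (4) contains $Ms^2$ scalar equations.

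Now put $\ell=\log(nd)$, and suppose that
$$s\ell=o(n),\qquad s^2=o(n)\ \text{ unless $g$ is linear},\tag{7}$$
$$\lambda\ge C_0\sqrt{\ell/n},\qquad\min_{j\in\mathcal A\setminus\mathcal U}|\beta_{0j}|\ge(a+2)\lambda,\tag{8}$$
$$\Lambda=o(T),\qquad T=o(n),\tag{9}$$
where $C_0$ is sufficiently large. Given (7), condition (9) can be met exactly when $\log M=o(n)$. One choice is $T=\lceil\sqrt{n\Lambda}\rceil$, which can be computed after Step 1.

**Theorem 3.2** *(Oracle Property) Assume RC 3.1–3.5 and (7)–(9).*

*(i) With probability tending to one, $\hat{\mathcal A}=\mathcal A$, Step 4 converges, and $\hat\beta$ solves the penalized equations (2) for the function $U$ of Step 4. It vanishes outside $\mathcal A$ and has the correct signs on $\mathcal A\setminus\mathcal U$. Moreover, $|\hat\beta-\beta_0|=O_p(\sqrt{s/n})$.*

*(ii) For any nonrandom unit vectors $c=c_n\in\mathbb R^s$,*
$$\frac{\sqrt n\,c^T(\hat\beta_{\mathcal A}-\beta_{0\mathcal A})}{\{c^T\Phi(\hat W)c\}^{1/2}}\xrightarrow{d}N(0,1),\qquad\frac{c^T\hat\Phi c}{c^T\Phi(\hat W)c}\xrightarrow{p}1.$$

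*(iii) Let $L_n\ge1$ satisfy $L_n^2\Lambda=o(T)$. There is a single sequence $\delta_n=o_p(1)$ such that, with probability tending to one,*
$$\Phi(\hat W)\preceq(1+\delta_n)\hat H^{-1}\preceq(1+\delta_n)^2\,\mathcal I(Z)^{-1}\tag{10}$$
*for every $Z\in\mathcal Z(L_n)$ with nonsingular information.*

Any constant $L_n$ is admissible, so (10) covers every candidate weight and every mixture of them. It also covers all well-conditioned pools of $q$ candidates when $q\Lambda=o(T)$, and the algorithm never enumerates these pools.

The middle term of (10) is the *model-based* covariance estimate. Thus model-based standard errors are asymptotically valid, possibly conservatively, even if every candidate is wrong. They are also asymptotically no larger than the correct standard errors of any competitor.

The proof of (i) and (ii) applies equally to a prespecified weight, which is the case studied by Dziak and Li.

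**Corollary 3.1** *(Efficiency) Assume the conditions of Theorem 3.2, with $Z_m=W_mD$.*

*(i) If some convex combination $W$ of the weights $W_m$ satisfies $E\|W-\Sigma^{-1}\|^2\to0$, at any rate, then $\|\Phi(\hat W)-\Phi(\Sigma^{-1})\|\to0$ in probability.*

*(ii) There is a list with $\log M=o(n)$, depending only on $(n,d,J,\kappa)$, for which the hypothesis of (i) holds whenever $\Sigma(X)$ is a fixed Borel function of finitely many columns of $X$ whose joint law is fixed. The number and positions of those columns need not be known.*

### 3.4 How Many Candidates Can Be Matched?

With exponentially many candidates, no estimator can match the best one, even if the support is known and the true covariance is on the list.

**Theorem 3.3** *(Sharpness) Fix $c>0$. Let $J=1$ and $X=(1,x)$, with $x$ uniform on $[-1,1]$. There are $\theta\in(0,1)$ and, for each large $n$, a list of $M\le e^{cn}$ functions $\sigma_m^2(x)\in\{1/2,2\}$ with the following property. Let $P_{m,\vartheta}$ be the law under which $y\mid X\sim N(\vartheta,\sigma_m^2(x))$, and let $I_m=E\sigma_m^{-2}(x)$. For every sequence of estimators and every $t>0$,*
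$$\liminf_n\ \max_m\sup_{\vartheta\in[1,2]}P_{m,\vartheta}\big\{\sqrt{nI_m}\,|\hat\vartheta-\vartheta|>t\big\}\ \ge\ \Pr\{|N(0,1)|>\theta t\}.$$

These models satisfy RC 3.1–3.5 for a large enough $\kappa$, and they satisfy (7) and (8) with $\lambda=n^{-1/4}$. For a list of such variance functions with $\log M=o(n)$, Theorem 3.2 and Corollary 3.1 apply along every sequence $(m_n,\vartheta_n)$. They give the strictly smaller limit $\Pr\{|N(0,1)|>t\}$. Hence $\log M=o(n)$ is the exact condition for a guarantee over arbitrary lists.

### 3.5 Summary

Under RC 3.1–3.5 and (7)–(9), one SCAD-penalized GEE finds the active set and matches all the oracles on the list in every direction. Compared with Zhou and Zhang (2026), the efficiency guarantee needs no consistent covariance estimate, the active set may be larger, and the signals may be weaker.

The tail conditions are stronger than the finite variances used in fixed dimension, and the method needs a known bound $\kappa$. We do not claim that the rate in Theorem 3.1 or the condition $s^2=o(n)$ is optimal. The tuning constants were chosen for the proofs and have not been studied in simulations.

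### 3.6 Proofs of Theorems 3.1–3.3

The regularity conditions are as follows.

**RC 3.1** *$g$ is three times continuously differentiable, with $1/\kappa\le g'\le\kappa$ and $|g''|,|g'''|\le\kappa$.*

**RC 3.2** *For every unit $u\in\mathbb R^d$, $E|Xu|^2\ge1/\kappa$ and $E\exp(|Xu|^2/\kappa)\le2$.*

**RC 3.3** *Almost surely, $\Sigma(X)\in\mathcal V$ and $E(|e|^4\mid X)\le\kappa$.*

**RC 3.4** *For every $m$, every unit $v$, and every $\beta$ supported on $\mathcal A$ with $|\beta-\beta_0|\le1$,*
$$E\exp\{|Z_m(X,\beta)v|^2/\kappa^5\}\le2,\qquad\big(E|\{Z_m(X,\beta)-Z_m\}v|^2\big)^{1/2}\le\kappa^5|\beta-\beta_0|.$$

**RC 3.5** *Either $E\{\exp(w^Te)\mid X\}\le\exp(\kappa|w|^2)$ for all $w$, or this holds for $|w|\le1/\kappa$ and $\ell^4\le n$.*

Logit and log links are covered when the true linear predictors lie in a known bounded interval, since $g$ can be modified outside a larger interval without changing the model. For $Z_m=W_m(X)D(\beta)$, RC 3.4 follows from RC 3.1 and 3.2. The second alternative in RC 3.5 allows Poisson-type tails.

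#### Proof of Theorem 3.1

Write $\delta=\tilde\beta-\beta_0$. Let $E_t$ be expectation given the stages before $t$, so that $\pi_m$, $\rho_m$ and the function $W_t$ are fixed under $E_t$. For a weight $W$, put $\bar\Gamma_m(W)=E\,\Gamma_m(X;W(X),\Sigma(X))$.

*The minimax step.* Fix $X$, and let $f(W,S)$ be the sum in (6). It is affine in $S$. It is convex in $W$, because its only nonlinear term has the form $\operatorname{tr}(BWSW)=\|S^{1/2}WB^{1/2}\|_F^2$ with $B\succeq0$. The set $\mathcal V$ is compact, convex and closed under inversion, and $f(S^{-1},S)=0$. The minimax theorem gives
$$\min_W\max_Sf=\max_S\min_Wf\le0.$$
The least-norm minimizer is measurable in $X$, being the limit of the unique minimizers obtained by adding a vanishing multiple of $\|W\|_F^2$. Taking $S=\Sigma(X)$ and integrating, we get
$$\sum_m\pi_m\operatorname{tr}\{\rho_m\bar\Gamma_m(W_t)\}\le0.\tag{11}$$

*Moment bounds.* For a unit vector $z=(u,v)$ we have $|F_mz|^2=|D(\tilde\beta)u|^2+|Z_m(X,\tilde\beta)v|^2$. Let $\rho\succeq0$ be fixed with unit trace, and put $\omega=\operatorname{tr}(\rho F_m^TF_m)$. By RC 3.1, 3.2, 3.4 and Jensen's inequality, $E\exp(\omega/\kappa^5)\le2$. The choice $\rho=I/p$ shows that each moment of $\|F_m\|^2/p$ is bounded.

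Write $r=e+\Delta$, where $\Delta$ is a function of $X$ with $|\Delta|\le\kappa|X\delta|$. Then $E(b^2\mid X)\le C(1+|X\delta|^4)$, and Hölder's inequality gives
$$E(b^2\omega)\le C,\qquad E(b^2\omega\|F_m\|^2)\le Cp,\qquad E\big(b^2\omega^2e^{\omega/(4\kappa^5)}\big)\le C.\tag{12}$$
Suppose a random variable satisfies $|\xi|\le2\chi_mb\omega$. Then $\varepsilon|\xi|\le\omega/(4\kappa^5)$. The inequality $e^x\le1+x+x^2e^{|x|}$ and (12) imply
$$E_te^{\varepsilon\xi}\le1+\varepsilon E_t\xi+C\varepsilon^2.\tag{13}$$

At $S=rr^T$, the middle matrix in the definition of $\Gamma_m$ has norm at most $b$. Therefore
$$\pm G_{m,t}\preceq\chi_mb\,F_m^TF_m,\qquad G_{m,t}^2\preceq\chi_mb^2\|F_m\|^2F_m^TF_m,\qquad\|\eta G_{m,t}\|\le1.\tag{14}$$

*Bias.* We have $E(rr^T\mid X)=\Sigma+\Delta\Delta^T$, and $\Gamma_m$ is affine in $S$. Also $1-\chi_m\le8\kappa^5\varepsilon b+\eta b\|F_m\|^2$. For a unit vector $z$, it follows that
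$$|z^T\{E_tG_{m,t}-\bar\Gamma_m(W_t)\}z|\le\kappa^2E(|\Delta|^2|F_mz|^2)+E\{b^2|F_mz|^2(8\kappa^5\varepsilon+\eta\|F_m\|^2)\}.$$
Apply (12) with $\rho=zz^T$, and recall that $\eta p=\varepsilon$ and $|\delta|\le1$. This gives
$$\|E_tG_{m,t}-\bar\Gamma_m(W_t)\|\le C\varepsilon_*.\tag{15}$$

*The potential.* Define
$$\Psi_t=\sum_{m=0}^M\{\operatorname{tr}\exp(\eta A_{m,t})\}^p,\qquad\gamma_m=\operatorname{tr}(\rho_mG_{m,t})+\eta\operatorname{tr}(\rho_mG_{m,t}^2).$$
For symmetric matrices, the Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$. Also $e^B\preceq I+B+B^2$ when $\|B\|\le1$. Hence
$$\operatorname{tr}\exp(\eta A_{m,t})\le e^{\eta\gamma_m}\operatorname{tr}\exp(\eta A_{m,t-1}).$$
Raising this to the power $p$ and summing gives $\Psi_t\le\Psi_{t-1}\sum_m\pi_me^{\varepsilon\gamma_m}$.

By (14), $|\gamma_m|\le2\chi_mb\omega$ with $\rho=\rho_m$, so (13) applies to $\gamma_m$. By (12) and (14), $\eta E_t\operatorname{tr}(\rho_mG_{m,t}^2)\le C\varepsilon$. Together with (11) and (15), this yields $\sum_m\pi_mE_t\gamma_m\le C\varepsilon_*$. Thus
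$$E_t\Psi_t\le\Psi_{t-1}\exp(C\varepsilon\varepsilon_*),\qquad\Psi_0=(M+1)p^p.$$
By Markov's inequality, $\log\Psi_T\le\Lambda+CT\varepsilon\varepsilon_*$ with probability at least $1-1/n$. Since $\varepsilon\lambda_{\max}(A_{m,T})\le\log\Psi_T$ and $\Lambda=T\varepsilon^2$, on this event
$$\max_m\lambda_{\max}(A_{m,T}/T)\le C\varepsilon_*.\tag{16}$$

*Passage to the population.* For a unit vector $z$, apply (13) to $\xi_t=\pm z^TG_{m,t}z$. It shows that $\exp\{\varepsilon\sum_t(\xi_t-E_t\xi_t)-CT\varepsilon^2\}$ has mean at most one. Hence
$$\Pr\Big\{\varepsilon\Big|\sum_tz^T(G_{m,t}-E_tG_{m,t})z\Big|>CT\varepsilon^2+4\Lambda\Big\}\le2e^{-4\Lambda}.$$
Take a union bound over $m$ and over a $1/4$-net of the unit sphere with at most $9^p$ points. Since $(M+1)9^pe^{-4\Lambda}\le1/n$, with probability at least $1-2/n$,
$$\max_m\Big\|T^{-1}\sum_t(G_{m,t}-E_tG_{m,t})\Big\|\le C\varepsilon.\tag{17}$$

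Each $z^T\bar\Gamma_m(W)z$ is convex in $W$. Combining (15)–(17), we obtain
$$\bar\Gamma_m(\hat W)\preceq T^{-1}\sum_t\bar\Gamma_m(W_t)\preceq C\varepsilon_*I\qquad(m=0,\dots,M).$$
For $m\ge1$, the largest eigenvalue of $\bar\Gamma_m(\hat W)$ is the norm of its off-diagonal block. Replacing $\tilde\beta$ by $\beta_0$ changes each block by at most $C|\delta|$ in norm, by RC 3.1, 3.2, 3.4 and Cauchy–Schwarz. This proves the approximate form of (4):
$$\max_{m\ge1}\|E\{Z_m^T(\Sigma\hat W-I)D\}\|\le C\varepsilon_*,\qquad\Omega(\hat W)\preceq H(\hat W)+C\varepsilon_*I.\tag{18}$$

*Dominance.* Write $H=H(\hat W)$ and $\Omega=\Omega(\hat W)$. Since $H\succeq\kappa^{-4}I$, (18) gives $\Omega\preceq(1+C\varepsilon_*)H$. This is the first assertion.

For the second, take $Z\in\mathcal Z(L)$ and a unit vector $u$. Put $v=\{E(Z^T\Sigma Z)\}^{-1}E(Z^TD)u$ and $h=Zv$. Then
$$\alpha^2:=u^T\mathcal I(Z)u=E(h^TDu)=E(h^T\Sigma h).$$
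With $\alpha\ge0$, condition (3) gives $\sum_m|B_mv|\le L\sqrt\kappa\,\alpha$. By Cauchy–Schwarz and (18),
$$\alpha^2=E(h^T\Sigma\hat WDu)-\sum_m(B_mv)^TE\{Z_m^T(\Sigma\hat W-I)D\}u\le\alpha(u^T\Omega u)^{1/2}+CL\varepsilon_*\alpha.$$
Therefore $\alpha\le(1+CL\varepsilon_*)(u^THu)^{1/2}$. ∎

#### Two Lemmas

Let $x_{ij}$ denote column $j$ of $X_i$.

**Lemma 3.1** *(Design) Assume RC 3.2 and $s\ell=o(n)$. With probability tending to one:*

*(a) $\max_{i,j}|x_{ij}|^2\le C\ell$, $\ \max_i\|X_{i\mathcal A}\|_F^2\le C(s+\log n)$, and $\max_jn^{-1}\sum_i|x_{ij}|^2\le C$;*

*(b) $\sup_{|u|=1}n^{-1}\sum_i|X_{i\mathcal A}u|^4\le C(1+s^2/n)$ and $\max_jn^{-1}\sum_i|x_{ij}|^4\le C(1+\ell^2/n)$;*

*(c) $n^{-1}\sum_i|X_iu|^2\ge|u|^2/(2\kappa)-C(\ell/n)|u|_1^2$ for all $u\in\mathbb R^d$.*

*Also, for any given uniformly bounded symmetric matrix function $\Theta(X)$, and assuming only RC 3.2 and $s=o(n)$,*
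$$\Big\|n^{-1}\sum_iX_{i\mathcal A}^T\Theta(X_i)X_{i\mathcal A}-E(X_{\mathcal A}^T\Theta X_{\mathcal A})\Big\|=O_p(\sqrt{s/n}).\tag{19}$$

*Proof.* For a fixed unit $u$, the variable $(Xu)^T\Theta Xu$ is subexponential. Bernstein's inequality on a $1/4$-net gives (19). Bernstein's inequality and a union bound over $j$ give the last part of (a). The rest of (a) follows from $\Pr(|Xu|>x)\le2e^{-x^2/\kappa}$, using a $1/2$-net and $\|X_{i\mathcal A}\|_F^2\le J\|X_{i\mathcal A}\|^2$.

For (b), the same tail bound shows that $|Xu|$ is stochastically dominated by $C(1+|N(0,1)|)$. The $\ell_4$ norm of a standard Gaussian $n$-vector is 1-Lipschitz and has mean at most $(3n)^{1/4}$. Gaussian concentration therefore gives
$$\Pr\Big\{\Big(\sum_i|X_iu|^4\Big)^{1/4}>C(n^{1/4}+\sqrt x)\Big\}\le e^{-x}.$$
Use $x=2\ell$ for the coordinate vectors. Use $x=2s+\log n$ on a $1/2$-net in $\mathbb R^{\mathcal A}$, which suffices because $(\sum_i|X_iu|^4)^{1/4}$ is a seminorm in $u$.

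For (c), we use Lemma 12 in the supplement of Loh and Wainwright (2012). It states that if $|u^TBu|\le\epsilon$ for all $2k$-sparse unit vectors, then $|u^TBu|\le27\epsilon(|u|^2+|u|_1^2/k)$ for all $u$. Let $B$ be the centered sample Gram matrix, $\epsilon=1/(54\kappa)$, and $k=\lfloor c_1n/\ell\rfloor$ with $c_1$ small. Bernstein's inequality, with a union bound over supports and nets, verifies the hypothesis. ∎

The next lemma treats Steps 1 and 4 together. Consider
$$U(\beta)=n^{-1}\sum_iX_i^T\psi_i(X_i\beta),\qquad\psi_i(x)=\operatorname{diag}\{\phi(x)\}\,W(X_i)\{y_i-g(x)\}.$$
In Case I, $\phi=1$ and $W=I$. In Case II, $\phi=g'$ and $W$ is any nonrandom sequence of weights.

**Lemma 3.2** *(Oracle Root) Assume RC 3.1–3.3, RC 3.5 and (7). Let $\mathcal B$ be the ball in $\mathbb R^{\mathcal A}$ of radius $(s/n)^{1/4}$ about $\beta_0$.*

*(a) With probability tending to one, $U_{\mathcal A}$ has exactly one root $\beta^o$ in $\mathcal B$. It satisfies $|\beta^o-\beta_0|=O_p(\sqrt{s/n})$.*

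*(b) With probability tending to one, $|\beta^o-\beta_0|_\infty+|U(\beta^o)|_\infty\le C\sqrt{\ell/n}$.*

*(c) In Case II, $\sup_{\mathcal B}\|\nabla_{\mathcal A}U_{\mathcal A}+H(W)\|=o_p(1)$. Also $\|H_n(\beta)-H(W)\|=o_p(1)$ for every random $\beta\in\mathbb R^{\mathcal A}$ with $|\beta-\beta_0|=O_p(\sqrt{s/n})$.*

*(d) In Case II, the conclusions of Theorem 3.2(ii) hold for $\beta^o$ and $W$.*

*Proof.* Put $W_i=W(X_i)$ and
$$P_i=\operatorname{diag}\{\phi(X_i\beta_0)\},\qquad\Theta_i=P_iW_i\operatorname{diag}\{g'(X_i\beta_0)\},\qquad N_i=\operatorname{diag}\{\phi'(X_i\beta_0)\circ W_ie_i\},$$
where $\circ$ is the coordinatewise product. In both cases $\Theta_i$ is symmetric with eigenvalues in $[\kappa^{-3},\kappa^3]$. By RC 3.1,
$$\psi_i(X_i\beta_0+x)=P_iW_ie_i-\Theta_ix+N_ix+\varrho_i(x),$$
where $\varrho_i(0)=0$ and $\|\nabla\varrho_i(x)\|\le C(1+|e_i|)|x|$. Thus, for $\delta\in\mathbb R^{\mathcal A}$,
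$$U(\beta_0+\delta)=U^0-K\delta+R(\delta),\qquad R(\delta)=\Xi\delta+n^{-1}\sum_iX_i^T\varrho_i(X_i\delta).\tag{20}$$
Here $U^0=U(\beta_0)$, $K=n^{-1}\sum_iX_i^T\Theta_iX_i$ and $\Xi=n^{-1}\sum_iX_i^TN_iX_{i\mathcal A}$.

If $g$ is linear then $R=0$, so every bound on $R$ below may use $s^2=o(n)$. We work on the event of Lemma 3.1. By (19), we may also assume that the eigenvalues of $K_{\mathcal{AA}}$ lie in $[1/C,C]$. These events depend only on the designs.

(a) Direct calculation gives $E|U^0_{\mathcal A}|^2\le Cs/n$ and $E\|\Xi_{\mathcal{AA}}\|_F^2\le Cs^2/n$. Also $n^{-1}\sum_i(1+|e_i|)^4=O_p(1)$. Hölder's inequality with four factors and Lemma 3.1(b) give, uniformly in $\delta$,
$$\|\nabla R_{\mathcal A}(\delta)\|\le\|\Xi_{\mathcal{AA}}\|+O_p(1)|\delta|.\tag{21}$$
So the map $\delta\mapsto K_{\mathcal{AA}}^{-1}\{U_{\mathcal A}^0+R_{\mathcal A}(\delta)\}$ has Lipschitz constant $o_p(1)$ on $|\delta|\le(s/n)^{1/4}$. It sends $0$ to a point of norm $O_p(\sqrt{s/n})$. The contraction theorem proves (a). Write $\delta^o=\beta^o-\beta_0$.

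(b) Let $\iota_j$ be the $j$th coordinate vector. Put $v_j=K_{\mathcal{AA}}^{-1}\iota_j$ for $j\in\mathcal A$, and $v_j=\iota_j-K_{\mathcal{AA}}^{-1}K_{\mathcal Aj}$ otherwise. By (20),
$$v_j^T\{U^0+R(\delta^o)\}=\begin{cases}\delta_j^o,&j\in\mathcal A,\\U_j(\beta^o),&j\notin\mathcal A.\end{cases}\tag{22}$$
Since $K\succeq0$, we have $|K_{\mathcal Aj}|^2\le\|K_{\mathcal{AA}}\|K_{jj}\le C$. Lemma 3.1 then gives, uniformly in $j$,
$$n^{-1}\sum_i|X_iv_j|^2\le C,\qquad\max_i|X_iv_j|^2\le C(s+\ell).$$
For nonlinear $g$ it also gives $n^{-1}\sum_i|X_iv_j|^4\le C\ell^2$.

Let $h_1,\dots,h_n$ be vectors determined by the designs, and put $\sigma^2=1+n^{-1}\sum_i|h_i|^2$. Apply Chernoff's bound conditionally on the designs, with parameter a small multiple of $\sqrt{\ell/n}/\sigma$. With conditional probability at least $1-2e^{-3\ell}$,
$$\Big|n^{-1}\sum_ih_i^Te_i\Big|\le C\sigma\sqrt{\ell/n}.\tag{23}$$
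Under the second alternative of RC 3.5, this step requires $\max_i|h_i|^2\le Cn/\ell$.

We apply (23) to each $v_j^TU^0$, for which $|h_i|\le C|X_iv_j|$. For nonlinear $g$ we also apply it to each entry $(\Xi^Tv_j)_l$, $l\in\mathcal A$, for which $|h_i|\le C|X_iv_j||x_{il}|$. The extra requirement holds in both applications: when $\ell^4\le n$, (7) gives $(s+\ell)\ell=O(n)$, and it gives $(s+\ell)\ell^2=O(n)$ for nonlinear $g$.

There are at most $2d^2$ such linear forms. Hence, with probability tending to one,
$$\max_j|v_j^TU^0|\le C\sqrt{\ell/n},\qquad\max_j|\Xi^Tv_j|^2\le C(\ell/n)(s+\log n).$$
Using Hölder's inequality for the terms $\varrho_i$, we find for nonlinear $g$ that
$$\max_j|v_j^TR(\delta^o)|=O_p\Big(\sqrt{\ell/n}\,\sqrt{s(s+\log n)/n}+\sqrt\ell\,s/n\Big)=o_p(\sqrt{\ell/n}).$$
Now (22) proves (b).

(c) In Case II, $K_{\mathcal{AA}}=H_n(\beta_0)$, and this is within $o_p(1)$ of $H(W)$ by (19). The first claim follows from (21). If $g$ is linear, $H_n$ does not depend on $\beta$. Otherwise
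$$\|H_n(\beta)-H_n(\beta_0)\|\le C\max_i|X_i(\beta-\beta_0)|=O_p\big(\sqrt{s(s+\log n)/n}\big)=o_p(1).\tag{24}$$

(d) Put $v=K_{\mathcal{AA}}^{-1}c$ and $h_i=W_iD_iv$. Given the designs, the mean of $|\Xi^Tv|^2$ is at most
$$Cn^{-2}\sum_i|X_iv|^2\|X_{i\mathcal A}\|_F^2\le C(s+\log n)/n.$$
For nonlinear $g$, it follows that $v^TR(\delta^o)=O_p(\sqrt{s(s+\log n)}/n+s/n)=o_p(n^{-1/2})$. So for every $g$,
$$\sqrt n\,c^T\delta^o=n^{-1/2}\sum_ih_i^Te_i+o_p(1).$$
By (19), the conditional variance of the leading term is $c^T\Phi(W)c+o_p(1)$, and $c^T\Phi(W)c\ge1/C$. Moreover,
$$n^{-2}\sum_i|h_i|^4\le C(s+\log n)/n\to0.$$
Lyapunov's theorem, applied conditionally, gives the normal limit. Chebyshev's inequality gives $n^{-1}\sum_i(h_i^Te_i)^2=c^T\Phi(W)c+o_p(1)$.

The sandwich estimate is $n^{-1}\sum_i(\hat h_i^T\hat e_i)^2$, where $\hat e_i=y_i-g(X_i\beta^o)$, $\hat h_i=W_iD_i(\beta^o)\hat v$ and $\hat v=H_n(\beta^o)^{-1}c$. It remains to show that $n^{-1}\sum_i(\hat h_i^T\hat e_i-h_i^Te_i)^2=o_p(1)$.

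For linear $g$, we have $\hat h_i=h_i$. The conditional mean of $|\hat e_i-e_i|^2$ is at most $C\|X_{i\mathcal A}\|_F^2/n$, which tends to zero uniformly in $i$. This suffices.

For nonlinear $g$, (24) shows that $\max_i|\hat e_i-e_i|$ and $|\hat v-v|$ are $o_p(1)$, and that
$$|\hat h_i-h_i|\le o_p(1)|X_iv|+C|X_i(\hat v-v)|$$
uniformly in $i$. Cauchy–Schwarz and Lemma 3.1(b) finish the proof. ∎

#### Proof of Theorem 3.2

*Selection.* Let $\beta^o$ be the Case I root for the full sample. By Lemma 3.2(b) and (8), with probability tending to one,
$$\nabla_{\mathcal A}Q(\beta^o)=0,\qquad|\nabla Q(\beta^o)|_\infty\le\tau\lambda/2,\qquad\min_{j\in\mathcal A\setminus\mathcal U}|\beta_j^o|\ge(a+1)\lambda.$$
The minimum in (5) is attained, because the objective is a continuous coercive function of a linear image of $\beta$.

Let $\mathcal E_k=\{j:|\beta_j^{(k)}-\beta_j^o|>\lambda\}$, so that $\mathcal E_0\subseteq\mathcal A$. The penalty coefficients in (5) lie in $[0,\tau\lambda]$. They vanish on $\mathcal A\setminus\mathcal E_k$ and equal $\tau\lambda$ outside $\mathcal A\cup\mathcal E_k$. Put $\delta=\beta^{(k+1)}-\beta^o$. Comparing the objective at $\beta^{(k+1)}$ and at $\beta^o$, and using $g'\ge1/\kappa$, gives
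$$\frac1{2\kappa n}\sum_i|X_i\delta|^2\le\tau\lambda|\delta_{\mathcal E_k}|_1-\frac{\tau\lambda}2|\delta_{(\mathcal A\cup\mathcal E_k)^c}|_1.$$

Suppose $|\mathcal E_k|\le s$. The right side is nonnegative, so $|\delta|_1\le3\sqrt{2s}\,|\delta|$. By Lemma 3.1(c) and (7), the left side is then at least $|\delta|^2/(8\kappa^2)$ for large $n$. Hence
$$|\delta|\le8\kappa^2\tau\lambda|\mathcal E_k|^{1/2}=\tfrac12\lambda|\mathcal E_k|^{1/2},\qquad|\mathcal E_{k+1}|\le|\mathcal E_k|/4.$$
By induction, $\mathcal E_k$ is empty at $k=\lceil\log_2n\rceil$, and the next iterate is $\beta^o$. Thus $\check\beta=\beta^o$ and $\hat{\mathcal A}=\mathcal A$ with probability tending to one.

On this event the procedure coincides with the version in which Steps 2–4 are given $\mathcal A$. We analyze that version without conditioning on the event. In it, $\hat W$ depends only on the first $2T$ subjects.

*Parts (i) and (ii).* Lemma 3.2 holds for every sequence of weights, and therefore holds uniformly over weights. So it applies to the last $n-2T\sim n$ subjects conditionally on $\hat W$.

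By Lemma 3.2(c), the iteration map of Step 4 has derivative $o_p(1)$ throughout $\mathcal B$. Both $\check\beta$ and the Case II root are within $O_p(\sqrt{s/n})$ of $\beta_0$. With probability tending to one, the iterates therefore stay in $\mathcal B$ and converge to that root.

By Lemma 3.2(b) and (8), the root has the correct signs and satisfies $|\hat\beta_j|>a\lambda$ on $\mathcal A\setminus\mathcal U$. It also satisfies $|U_j(\hat\beta)|\le\lambda$ outside $\mathcal A$. Hence it solves (2). Parts (a) and (d) of the lemma give the rate and part (ii).

*Part (iii).* Since $s=o(T)$, (19) shows that the pilot loss is strongly convex on $\mathbb R^{\mathcal A}$, with modulus at least $1/(2\kappa^2)$, with probability tending to one. Its gradient at $\beta_0$ is $O_p(\sqrt{s/T})$. So $|\tilde\beta-\beta_0|=O_p(\sqrt{s/T})$ and $\varepsilon_*=O_p(\sqrt{\Lambda/T})$.

Apply Theorem 3.1 conditionally on the pilot, noting that $L_n\varepsilon_*=o_p(1)$. By Lemma 3.2(c), $\|\hat H-H(\hat W)\|=o_p(1)$, while $H(\hat W)\succeq\kappa^{-4}I$. Inverting the second inequality of Theorem 3.1 gives (10). ∎

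#### Proof of Corollary 3.1

(i) By Cauchy–Schwarz and RC 3.1–3.3, the maps $H$ and $\Omega$ are Lipschitz for the distance $(E\|W-W'\|^2)^{1/2}$ between weights. Their eigenvalues lie in $[1/C,C]$, so $\Phi$ is also Lipschitz. Now apply (10) to $Z=WD$ and use $\Phi(\hat W)\succeq\Phi(\Sigma^{-1})$.

(ii) Consider the step functions of finitely many columns that, for each cluster size, are built from finitely many rational boxes and take values in a countable dense subset of $\mathcal V$. Enumerate them as $f_1,f_2,\dots$, where $f_k$ has $r_k$ column arguments. For each $r$ and each law of $r$ columns, those with $r$ arguments are $L^2$-dense among the $\mathcal V$-valued Borel functions.

List $f_1,\dots,f_{k_n}$, each applied to every tuple of columns. Then
$$\log M\le\log k_n+\Big(\max_{k\le k_n}r_k\Big)\log d.$$
Since $\log d=o(n)$, this is $o(n)$ if $k_n\to\infty$ slowly enough. Every fixed step approximation to $\Sigma^{-1}$ is eventually on the list. ∎

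#### Proof of Theorem 3.3

Divide $[-1,1]$ into $k=\lfloor cn\rfloor$ equal cells. List all $2^k$ assignments of the variances $1/2$ and $2$ to the cells, and give $m$ the uniform prior. Under this prior, $I_m\to I_*=5/4$ in probability.

Fix $\gamma>0$. Consider an experiment in which each cell independently receives a Poisson number of observations with mean $\nu=(1+\gamma)/c$. Each observation carries its covariate and an independent uniform arrival time. The total exceeds $n$ with probability tending to one. Given that event and $m$, the first $n$ arrivals are an i.i.d. sample from $P_{m,\vartheta}$. Any estimator can therefore be run in this experiment, changing its error probabilities by $o(1)$.

After averaging over $m$, the $k$ cells are i.i.d. observations from a one-parameter model that does not depend on $n$. Given its count, a cell follows a two-component Gaussian mixture with location $\vartheta$. The density is smooth and positive, and the Fisher information $i(\nu)$ is finite, positive and constant in $\vartheta$. So the model is differentiable in quadratic mean.

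A cell with $j$ observations has information at most $jI_*$, which is the value when its variance is revealed. A cell with one observation has information $i_1<I_*$, because the complete-data score $(y-\vartheta)/\sigma^2$ is not a function of $y$ alone. Consequently
$$c\,i(\nu)\le(1+\gamma)\{I_*-e^{-\nu}(I_*-i_1)\}.$$
Choose $\gamma$ so small that $\theta^2:=c\,i(\nu)/I_*<1$.

We now use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). For such a model, any estimators and any $x>0$, it implies
$$\liminf_k\sup_{\vartheta\in[1,2]}\Pr{}_\vartheta\{\sqrt k\,|\hat\vartheta-\vartheta|>x\}\ge\Pr\{|N(0,1)|>x\sqrt{i(\nu)}\}.$$
Take $x=t'\sqrt{c/I_*}$ with $t'>t$. Since $k\le cn$ and $I_m\to I_*$, the event on the left implies $\sqrt{nI_m}\,|\hat\vartheta-\vartheta|>t$, apart from a set of vanishing probability. The maximum over $m$ is at least the prior average. Letting $t'\downarrow t$ completes the proof. ∎
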